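\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\method}{\textsc{TACIT-Switch}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\rep}{\mathrm{rep}}
\newcommand{\one}{\mathrm{one}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\soft}{\operatorname{soft}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{What a Teacher's Window Is Worth:\\
Near-Tight Minimax Bounds for Learning LLM Agent Handoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

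\begin{abstract}
How many runs of a strong model from intermediate states can a teacher's
handoff annotations replace? \method{} learns from annotated windows to avoid
such continuations, and its theory bounds parameter error. We study task
success. For classes of at most $H^d$ handoff rules with horizon $H$ and known
costs, we determine the minimax regret after $n$ continuations up to
logarithmic factors, with annotations free and any given tail bound on the
teacher's timing error. A teacher who marks the best checkpoint of every
episode still leaves regret of order $\min\{1,(d/n)^{1/3},(Hd/n)^{1/2}\}$. If
errors of at least $j$ steps have probability at most $\rho_j$, they add
$\max_j\min\{\rho_j,(j\rho_j^{a}d/n)^{1/2}\}$. Here $a=2$ when the teacher
reports windows that cover its error and whose radii have tail $\rho_j$, $a=1$
for point labels when an episode can be replayed, and $a=0$ for point labels
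with one continuation per episode. For $\rho_j\asymp j^{-1/3}$, fixed $d$ and
$H=n$, the three rates are $n^{-1/3}$, $n^{-1/4}$ and $n^{-1/5}$. The lower
bounds use \method{}'s own rules, unimodal success curves and a cost budget
that does not bind.
\end{abstract}

\section{Introduction}

An agent that starts with a cheap language model can pass its unfinished task
to a stronger one. The value of doing so at a given checkpoint is measured by
a \emph{continuation}: a run of Strong from the state that Cheap reached.
Continuations are expensive, and a long episode offers many places to try
them. \citet{lei2026tacit} therefore have an offline teacher mark a window of
plausible handoff steps. Their method, \method{}, fits a censored threshold
model to these windows. With $p$ parameters, $n_T$ records and a fraction
$\rho_T$ of corrupted intervals, they prove a local error bound
$O(\sqrt{p/n_T}+\rho_T)$ relative to a population working target.

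That bound leaves open how much success such supervision can buy. Their
experiments raise a second question. A timing model trained on windows solved
151 of 274 tasks and the same model trained on single steps solved 150, so the
benefit of windows over point labels was not established. We address both
questions by making annotations free and counting the continuations that
remain necessary.

The answer has two terms (Theorem~\ref{thm:main}). The first is present even
when the teacher always names the best checkpoint. The second depends on the
whole tail of the teacher's timing error, and on whether the learner is told
\emph{which} episodes are uncertain. Suppose a fraction $\rho$ of the marks may
be off by $j$ steps and the target regret $\varepsilon$ is well below $\rho$.
Up to logarithmic factors, the second term costs $j\rho^2d/\varepsilon^2$
continuations if wide windows flag these episodes, where $d$ measures the
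complexity of the rule class. It costs $j\rho d/\varepsilon^2$ with point
labels, and $jd/\varepsilon^2$ if, in addition, each episode can be used only
once. The theorem also covers windows that sometimes miss.

Earlier work treats parts of this problem without a teacher.
\citet{matos2026curves} measure success as a function of the handoff step and
find that monotone fits improve routing. \citet{li2026spanning} show that
unrelated stopping times must be tested like separate bandit arms. Under
monotonicity, the exponent $1/3$ is familiar from posted pricing
\citep{kleinberg2003value,paesleme2023pricing}, including its dependence on
dimension \citep{xu2022agnostic}. Our exact-teacher example adapts the
equal-revenue construction of that literature. \citet{okoroafor2023cdf}
estimate an average of monotone curves with one query per curve. Our
single-run learner adapts their weighted-quantile method to a class of rules.

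Two other lines of work are close to the second term. \citet{wei2020hint} give
a contextual bandit predictions of the losses, whereas a teacher predicts only
a location. \citet{lee2021coins} estimate the fraction $\rho$ of biased coins
in a population, and show that adaptive repeated flips make the cost
proportional to $\rho$. They estimate one number and assume a known gap in
bias. We have no gap, do not know where on an episode the teacher's error
lies, and must evaluate all rules together. Our replay learner uses multilevel
and multi-index Monte Carlo \citep{giles2008mlmc,hajiali2016mimc}; multilevel
methods were also applied to contextual MDPs by \citet{pla2026exogenous}. To
our knowledge, the dependence on the teacher's error profile is new, as are
the resulting separations between windows, points and replays.

\section{Problem Formulation and Teacher Supervision}
\label{sec:problem}

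\subsection{Rescue curves and handoff rules}

Fix a horizon $H\ge3$. An \emph{episode} is a random task with a complete
Cheap run, including any hidden state of the environment. Its \emph{rescue
curve} $v:\{0,\ldots,H\}\to[0,1]$ gives the probability of success when Strong
takes over after $t$ Cheap actions. The value $t=H$ means no handoff.

A \emph{rule} $\tau$ is a stopping time for the observed Cheap trajectory, and
its success probability is $J(\tau)=\E\,v(\tau)$. We are given a class $\Pi$ of
deterministic rules with $|\Pi|\le H^d$, where $d\ge1$ is an integer. For
example, \method{} rules with $p$ parameters of $b$ bits each have
$d=\lceil pb/\log_2H\rceil$. Expected deployment costs are known, and a
randomized rule is \emph{feasible} if its expected cost is at most $C_{\max}$.
We assume that some member of $\Pi$ is feasible. Let $J^*$ be the largest
success probability of a feasible mixture of rules in $\Pi$.

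\subsection{Marks, windows, and timing error}

The teacher gives each episode a \emph{mark} $m\in\{0,\ldots,H\}$ and a
\emph{tag} $c\in\mathcal C$. The tag summarizes the teacher's stated
uncertainty, such as the radius of its window rounded up to the form $2^c-1$.
Point labels have a single tag. We put $I=\lceil\log_2(H+1)\rceil$ and assume
$|\mathcal C|\le2I$. An unannotated episode can be given a default mark and a
tag of its own.

The \emph{timing error} of an episode is
\begin{equation}
 \Delta=\min\{r\ge0:\ v\text{ is nondecreasing on }[0,m-r]
 \text{ and nonincreasing on }[m+r,H]\}.
 \label{eq:error}
\end{equation}
It is defined for every curve and is at most $H$. Call a curve \emph{unimodal}
if it is nondecreasing and then nonincreasing. For such a curve, $\Delta$ is at
most the distance from the mark to the nearest best checkpoint.

A \emph{profile} consists of tag probabilities $\mu_c>0$ and numbers
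$\mu_c\ge\rho_{c,1}\ge\cdots\ge\rho_{c,H}\ge0$. An instance has this profile if
\begin{equation}
 \Prob(\text{tag}=c)=\mu_c,\qquad
 \Prob(\text{tag}=c,\ \Delta\ge j)\le\rho_{c,j}
 \quad\text{for all }c\text{ and }1\le j\le H.
 \label{eq:profile}
\end{equation}

\subsection{Access to continuations}

The \emph{record} $X$ of an episode contains the observed Cheap trajectory,
the paired Cheap and Strong outcomes from the initial state, and the
annotation. Records are free. The learner knows $\Pi$, the costs, the profile
and the exact law of $X$. It may draw any finite number of episodes, each
conditioned on a positive-probability event about $X$ of its choice, and it
sees their records.

The learner then has $n\ge1$ continuations, which it may interleave with
further draws. For each it adaptively picks a drawn episode and a checkpoint
$t$, and observes an independent $\mathrm{Bernoulli}(v(t))$ outcome. A
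\emph{replay} learner may return to an episode any number of times. A
\emph{single-run} learner runs at most one continuation per drawn episode.
Either returns a feasible randomized rule $\widehat\tau$, which need not belong
to $\Pi$. The teacher is unavailable to $\widehat\tau$.

The regret is $J^*-\E J(\widehat\tau)$. We write $\mathcal R_{\rep}$ and
$\mathcal R_{\one}$ for the minimax regrets of the two kinds of learner, over
all instances with $|\Pi|\le H^d$ and the given profile. Throughout, $C$
denotes an absolute constant that may change between occurrences.

\section{Minimax Regret under Teacher Supervision}
\label{sec:main}

\subsection{The rate for every profile}

Define
\begin{gather}
 \Gamma=\min\Bigl\{1,\ (d/n)^{1/3},\ \sqrt{Hd/n}\Bigr\},
 \label{eq:gamma}\\
 \Psi_{\rep}=\max_{c,j}\min\Bigl\{\rho_{c,j},\
   \sqrt{j\mu_c\rho_{c,j}\,d/n}\Bigr\},\qquad
 \Psi_{\one}=\max_{c,j}\min\Bigl\{\rho_{c,j},\ \mu_c\sqrt{jd/n}\Bigr\}.
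 \label{eq:psi}
\end{gather}

\begin{theorem}[Minimax regret]
\label{thm:main}
In the setting of Section~\ref{sec:problem}, for every profile and for
$\star\in\{\rep,\one\}$,
\begin{equation}
 \frac{\Gamma+\Psi_\star}{512}\ \le\ \mathcal R_\star\ \le\
 C\log^6(nH)\,(\Gamma+\Psi_\star).
 \label{eq:main}
\end{equation}
The lower bound holds with unimodal rescue curves, a class of \method{} rules
with $d$ task features, and a budget under which every rule is feasible. The
replay learner that attains the upper bound does not use the numbers
$\rho_{c,j}$.
\end{theorem}

Section~\ref{sec:constructions} gives the hard instances and
Section~\ref{sec:learners} the learners. The proofs are in
Appendices~\ref{app:lower} and~\ref{app:upper}. Below, $\approx$ means equality
up to factors polynomial in $\log(nH)$.

\subsection{Windows versus point labels}

Consider a teacher with a random uncertainty radius
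$W\in\{2^c-1:0\le c\le I\}$ such that $\Delta\le W$, and put
$\rho_j=\Prob(W\ge j)$. Reporting the window $[m-W,m+W]$ gives the profile
$\mu_c=\Prob(W=2^c-1)$, $\rho_{c,j}=\mu_c\ind\{j\le2^c-1\}$, with tags of
probability zero omitted. Reporting only $m$ gives one tag with tail bound
$\rho_j$.

\begin{corollary}[Three forms of supervision]
\label{cor:three}
For these profiles the minimax regret is $\approx\Gamma+\Psi_a$, where
\[
 \Psi_a=\max_{1\le j\le H}\min\Bigl\{\rho_j,\sqrt{j\rho_j^{\,a}d/n}\Bigr\}.
\]
Here $a=2$ for windows with either kind of learner, $a=1$ for point labels with
replay, and $a=0$ for point labels with single runs.
\end{corollary}

For $0<\varepsilon<1$, both $\Gamma$ and $\Psi_a$ are at most $\varepsilon$
exactly when
\begin{equation}
 n\ \ge\ \frac{d}{\varepsilon^2}\,
 \max\Bigl\{\min\{H,1/\varepsilon\},\
 \max_{j:\rho_j>\varepsilon}j\rho_j^{\,a}\Bigr\}.
 \label{eq:samples}
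\end{equation}
Thus each step from $a=0$ to $a=2$ reduces this threshold by at most a factor
$1/\varepsilon$. If $W$ is constant, the three expressions agree. In the
minimax sense, windows help through the variation of their widths across
episodes. Table~\ref{tab:rates} shows how large the differences can be.

\begin{table}[t]
\caption{Consequences of Corollary~\ref{cor:three}, up to logarithmic factors.
The middle column is $\Psi_a$ when $\rho_j=\rho$ for all $j\le H$. The last
column is the exponent of $d/n$ in the full regret when
$\rho_j\asymp j^{-\alpha}$, $\alpha>0$ is fixed, and $1\le n/d\le H$.}
\label{tab:rates}
\centering
\small
\begin{tabular}{lll}
\toprule
Supervision & Fraction $\rho$ of arbitrary marks & Power-law errors\\
\midrule
Windows & $\min\{\rho,\ \rho\sqrt{Hd/n}\}$ & $\min\{1/3,\ \alpha\}$\\
Points, replay & $\min\{\rho,\ \sqrt{\rho Hd/n}\}$
  & $\min\{1/3,\ \alpha/(1+\alpha)\}$\\
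Points, single runs & $\min\{\rho,\ \sqrt{Hd/n}\}$
  & $\min\{1/3,\ \alpha/(1+2\alpha)\}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Consequences for TACIT-Switch}

Our learner knows the law of the records, so it knows the population target of
any likelihood fitted to them. The lower bounds therefore survive every
improvement to the estimator or timing model of \citet{lei2026tacit}. They
limit a possible success guarantee in three ways.

First, records alone leave worst-case regret at least $1/256$, even with an
exact teacher (Proposition~\ref{prop:exact} with $n=1$). Second, continuations
do not give a horizon-free rate $\sqrt{d/n}$. With an exact teacher the rate is
$(d/n)^{1/3}$ throughout $d\le n\le H^3d$. Third, if a fraction $\rho$ of point
labels may be arbitrary, regret of order $\rho$ persists for all $n\le Hd/\rho$
with replay, and for all $n\le Hd/\rho^2$ with single runs. Here a mark is
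wrong when it misses the best checkpoint. In their theorem, an interval is
corrupted when it misses the model's latent crossing.

\section{Controlled Constructions}
\label{sec:constructions}

Both constructions split tasks into $d$ equally likely groups. The group $G$ is
visible from the start, and tags are drawn independently with probabilities
$\mu_c$. Cheap always fails, so $v(H)=0$. The paired Strong outcome is an
independent $\mathrm{Bernoulli}(v(0))$ variable. Cheap and Strong steps cost 1
and 3, and $C_{\max}=3H$.

The class $\Pi$ consists of the $H^d$ rules that hand off at a fixed step
$t_g\in\{1,\ldots,H\}$ in group $g$. These are \method{} rules. Take the
one-hot group vector as features, one constant diagnostic with cumulative risk
$R(t)=t$, incidence probability $1/2$, log-threshold location $\log t_g$, and
decision level $1/4$. The score
$\frac12\Phi\bigl((\log t-\log t_g)/s\bigr)$, with $\Phi$ the standard normal
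CDF and $s>0$, first reaches $1/4$ at $t_g$.

Each family has an integer parameter $2\le K\le H-1$ and a height $h>0$. Its
instances are indexed by $\theta\in\{0,\ldots,K\}^d$. A nonzero $\theta_g$ is a
hidden good checkpoint for group $g$. The law of $X$ does not depend on
$\theta$.

\subsection{An exact teacher}
\label{sec:exact}

Cheap makes progress until it commits an irreversible error. The last
checkpoint before the error is $T\in\{0,\ldots,K\}$, independent of $G$, with
\[
 \phi_t=\Prob(T\ge t)=\frac{K}{K+t},\qquad 0\le t\le K.
\]
The trajectory shows only $G$ and, at checkpoints $t>T$, an error flag. Let
$h\le1/(16K)$ and set
\begin{equation}
 v(t)=\frac{1/4+h\,\ind\{t=\theta_G\ne0\}}{\phi_t}\quad(t\le T),
 \qquad v(t)=0\quad(t>T),\qquad m=T.
 \label{eq:crash}
\end{equation}
The baseline $1/(4\phi_t)$ rises by $1/(4K)$ per step, and the bump is at most
$2h\le1/(8K)$. Hence $v$ increases strictly up to $T$, the mark is the unique
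best checkpoint, and $\Delta=0$. The ranking of checkpoints within an episode
does not depend on $\theta$, so the teacher may report that too. Online,
however, the gain from waiting cancels the risk of the error, except at
$\theta_G$.

\begin{proposition}[Exact teacher]
\label{prop:exact}
For suitable $K$ and $h$, every replay learner has regret at least
$\Gamma/256$ on some instance of family~\eqref{eq:crash}.
\end{proposition}

\subsection{A teacher who sometimes misses}
\label{sec:miss}

Fix a tag $c$ and $j\ge2$ with $\rho_{c,j}>0$. Write $\mu=\mu_c$,
$\rho=\rho_{c,j}$ and $K=\min\{j,H-1\}$. Each episode has an independent hidden
bit $Z\sim\mathrm{Bernoulli}(\rho/\mu)$, and its trajectory shows only $G$. Let
$h\le1/4$ and set
\begin{equation}
 v(t)=\tfrac12+h\,\ind\{\text{tag}=c,\ Z=1,\ t=\theta_G\ne0\}\quad(t<H),
 \qquad m=0.
 \label{eq:needle}
\end{equation}
Every curve is unimodal. An episode with a bump has $\Delta=\theta_G\le j$, and
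all others have $\Delta=0$. Bumps have probability at most $\rho$, so
\eqref{eq:profile} holds.

\begin{proposition}[Timing errors]
\label{prop:miss}
For suitable $h$, every replay learner has regret at least
$\frac1{72}\min\{\rho,\sqrt{j\mu\rho d/n}\}$ on some instance of
family~\eqref{eq:needle}. For suitable $h$, every single-run learner has regret
at least $\frac1{72}\min\{\rho,\mu\sqrt{jd/n}\}$ on some instance.
\end{proposition}

\section{Matching Learners}
\label{sec:learners}

Both learners estimate the success of every rule and return the feasible
mixture with the largest estimate. The regret is then at most
$2\,\E\max_{\tau\in\Pi}|\widehat J(\tau)-J(\tau)|$.

\subsection{With replay}

A \emph{scan} of radius $r$ tests every checkpoint within $r$ steps of the mark
and uses bisection elsewhere. It recovers the curve if $\Delta\le r$, and may
fail badly otherwise. Doubling the radius changes the answer substantially
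only on episodes where the smaller radius failed. We estimate these corrections
at geometrically spaced accuracies. Clipping keeps each correction small, even
when a scan fails. Thresholding makes it exactly zero when both scans succeed.
Its variance then carries the tail probability of $\Delta$ as a factor,
although the learner never knows that probability.

\begin{proposition}[Evaluation with replay]
\label{prop:replay}
A replay learner that does not use the numbers $\rho_{c,j}$ attains
$\E\max_{\tau\in\Pi}|\widehat J(\tau)-J(\tau)|
\le C\log^6(nH)(\Gamma+\Psi_{\rep})$.
\end{proposition}

\subsection{With single runs}

One outcome cannot show that an episode needs no correction. The single-run
learner instead fixes a radius for each tag and accepts the bias from larger
errors. Outside that radius it brackets each rule between neighboring points
of an adaptive grid.

\begin{proposition}[Evaluation with single runs]
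\label{prop:single}
A single-run learner attains
$\E\max_{\tau\in\Pi}|\widehat J(\tau)-J(\tau)|
\le C\log^2(nH)(\Gamma+\Psi_{\one})$.
\end{proposition}

\section{Conclusion and Limitations}

Up to logarithmic factors, teacher annotations replace the horizon in the
continuation cost $Hd/\varepsilon^2$ by the effective horizon in
\eqref{eq:samples}. No teacher accuracy in locating the best checkpoint reduces
it below $\min\{H,1/\varepsilon\}$. Above that level, reliable windows and
replays each save a factor set by the frequency of large timing errors.

These are worst-case statements, and a particular environment may be much
easier. The separations need long horizons. When $H\le(n/d)^{1/3}$, the term
$\Gamma$ dominates for every profile. We have not optimized the logarithms. The
upper bounds assume known expected costs and enumerate $\Pi$, and replay
assumes that a checkpoint can be restored with its hidden state. Finally, our
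teacher reports locations and uncertainty. Accurate numerical forecasts of
rescue probabilities would be a stronger form of supervision.

\appendix

\section{Lower-Bound Theory}
\label{app:lower}

\subsection{A hidden-checkpoint lemma}

Fix a learner and one of the families in Section~\ref{sec:constructions}. Let
$Q_\theta$ be the law of its transcript, including its random seed and output.
Let $N_{g,t}$ count its continuations in group $g$ at checkpoint $t$. The next
lemma is a $d$-coordinate form of the bandit argument of
\citet{auer2002nonstochastic}.

\begin{lemma}
\label{lem:hidden}
Suppose that the following hold for some $\nu,\chi>0$.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=2pt]
\item Every randomized rule $\tau$ determines numbers $a_g(t)\ge0$, independent
of $\theta$, with $\sum_{t=1}^Ka_g(t)\le1$ and
\[
 J^*_\theta-J_\theta(\tau)\ge\frac\nu d\sum_{g:\theta_g\ne0}
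 \bigl(1-a_g(\theta_g)\bigr).
\]
\item If $\theta_g=0$ and $\theta'$ is obtained by changing this coordinate to
$t\ge1$, then $\KL(Q_\theta\|Q_{\theta'})\le\chi\,\E_\theta N_{g,t}$.
\end{enumerate}
If $\chi n\le dK/16$, the regret is at least $\nu/8$ for some $\theta$.
\end{lemma}

\begin{proof}
Draw the coordinates of $\theta$ independently. Each is zero with probability
$1/2$ and otherwise uniform on $\{1,\ldots,K\}$. Write $Q_{g,t}$ and $\E_{g,t}$
for the transcript law and expectation given $\theta_g=t$. Joint convexity of
relative entropy and (ii) give
$\KL(Q_{g,0}\|Q_{g,t})\le\chi\E_{g,0}N_{g,t}$. Since $\Prob(\theta_g=0)=1/2$,
\[
 \sum_{g,t}\E_{g,0}N_{g,t}\le2\sum_{g,t}\E N_{g,t}\le2n.
\]
Let $a_g(t)$ refer to the learner's output. By the inequalities of Pinsker and
Jensen,
\[
 \frac1{dK}\sum_{g=1}^d\sum_{t=1}^K\E_{g,t}\,a_g(t)
 \le\frac1{dK}\sum_{g=1}^d\sum_{t=1}^K
 \Bigl(\E_{g,0}\,a_g(t)+\sqrt{\chi\E_{g,0}N_{g,t}/2}\Bigr)
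 \le\frac1K+\sqrt{\frac{\chi n}{dK}}\le\frac34.
\]
By (i), the regret averaged over $\theta$ is at least
$\nu\cdot\frac12\cdot\frac14$.
\end{proof}

Below, $\kl(x,y)$ is the relative entropy between Bernoulli laws.

\subsection{Proof of Proposition~\ref{prop:exact}}

Let $a_g(t)$ be the probability that $\tau$ stops at $t$ in group $g$ on the
history with no error flag. For $t\le K$ we have
$\Prob(\tau=t,\,T\ge t\mid G=g)=a_g(t)\phi_t$. Stopping after $T$ earns zero,
so
\[
 J_\theta(\tau)\le\frac14+\frac hd\sum_{g:\theta_g\ne0}a_g(\theta_g).
\]
The rule $t_g=\max\{\theta_g,1\}$ has value
$\frac14+\frac hd\,|\{g:\theta_g\ne0\}|$. This gives (i) with $\nu=h$.

The record determines the curve once $\theta$ is fixed. Changing $\theta_g$
from $0$ to $t$ affects only continuations counted by $N_{g,t}$. It moves their
mean by at most $2h$ within $[1/4,9/16]$, or leaves it at zero. The chain rule
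and $\kl(x,y)\le(x-y)^2/\{y(1-y)\}$ give (ii) with $\chi=22h^2$.

Put $x=(n/d)^{1/3}$ and choose
\[
 K=\min\bigl\{H-1,\max\{2,\lceil x\rceil\}\bigr\},\qquad
 h=\min\Bigl\{\frac1{16K},\sqrt{\frac{dK}{352n}}\Bigr\}.
\]
Then $\chi n\le dK/16$. Since $K\le2\max\{1,x\}$, we have
$1/(16K)\ge\Gamma/32$. Since $K\ge\min\{2H/3,x\}$, we have
$dK/n\ge\frac23\Gamma^2$. Hence $h\ge\Gamma/32$, and Lemma~\ref{lem:hidden}
applies. \qed

\subsection{Proof of Proposition~\ref{prop:miss}}

Let $a_g(t)=\Prob(\tau=t\mid G=g)$. Given $G$, the stopping time is independent
of the tag and of $Z$, so
\[
 J_\theta(\tau)\le\frac12+\frac{\rho h}d\sum_{g:\theta_g\ne0}a_g(\theta_g).
\]
Comparing with $t_g=\max\{\theta_g,1\}$ gives (i) with $\nu=\rho h$. For (ii)
we use $\kl(\frac12,\frac12+y)=-\frac12\log(1-4y^2)\le3y^2$ for
$0\le y\le1/4$.

For a replay learner, append the hidden bits of all drawn episodes to the
transcript. This can only increase relative entropy. By the chain rule,
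$\KL(Q_\theta\|Q_{\theta'})$ is at most $3h^2$ times the expected number, under
$\theta$, of continuations at $t$ on episodes with group $g$, tag $c$ and
$Z=1$. When $\theta_g=0$, the bits of group-$g$ episodes affect neither records
nor outcomes. They are therefore independent of the learner's choices, however
often it returns to an episode. The expected number is thus at most
$(\rho/\mu)\E_\theta N_{g,t}$, and (ii) holds with $\chi=3h^2\zeta$ for
$\zeta=\rho/\mu$.

For a single-run learner, the bit of the chosen episode is independent of the
transcript so far. Under $\theta'$, a continuation at $t$ with group $g$ and
tag $c$ therefore has conditional mean $\frac12+h\rho/\mu$. Under $\theta$ its
mean is $\frac12$, and all other conditional means agree. So (ii) holds with
$\chi=3h^2\zeta$ for $\zeta=(\rho/\mu)^2$.

In either case take $h=\min\{1/4,\sqrt{dK/(48\zeta n)}\}$, so that
$\chi n\le dK/16$. Because $K\ge2j/3$, Lemma~\ref{lem:hidden} gives regret at
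least
\[
 \frac{\rho h}8\ge\frac1{72}\min\Bigl\{\rho,\ \rho\sqrt{jd/(\zeta n)}\Bigr\}.
\]
The two values of $\zeta$ give the two claims. \qed

\section{Upper-Bound Theory}
\label{app:upper}

Put $\Lambda=\log(nH)>1$, and note that $\Gamma\ge\min\{1,\sqrt{d/n}\}\ge1/n$.
Both learners treat each tag separately. For a fixed tag $c$, write
$J_c(\tau)$ for the conditional success probability and
$\bar\rho_j=\rho_{c,j}/\mu_c$, with $\bar\rho_{H+1}=0$. We estimate $J_c$ from
episodes drawn with that tag, clip the estimate to $[0,1]$, and return
$\widehat J=\sum_c\mu_c\widehat J_c$.

\subsection{Scanning one episode}

Let $L=\lceil\log_2(2n)\rceil$, $\delta_\ell=2^{-\ell}$ and $r_i=2^i-1$. Then
$r_I\ge H$. For $1\le\ell\le L$ and each checkpoint $t$, let $\bar v_\ell(t)$
be the mean of $\lceil18\cdot4^\ell\log(2n(H+1)L)\rceil$ continuations. We
regard the whole table as defined in advance, and run the continuations of an
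entry only when it is read. Call the table \emph{accurate} if
$|\bar v_\ell(t)-v(t)|\le\delta_\ell/6$ for all $\ell$ and $t$. By Hoeffding's
inequality, this has probability at least $1-1/n$ on every episode.

\begin{lemma}[Scan]
\label{lem:scan}
For $0\le i\le I$ and $1\le\ell\le L$, put $k_{i\ell}=\min\{H,2^i+2^\ell\}$.
There is a procedure that always reads at most $12Ik_{i\ell}$ entries of
$\bar v_\ell$ and returns a curve $S_{i\ell}$ with values in $[0,1]$. If the
table is accurate and $\Delta\le r_i$, then
$\|S_{i\ell}-v\|_\infty\le\delta_\ell$.
\end{lemma}

\begin{proof}
Read $0$, $H$, and all checkpoints within $r_i$ of $m$. At every checkpoint
that is read, output the table entry. Process each of $[0,m-r_i]$ and
$[m+r_i,H]$, if nonempty, by the following recursion on an interval $[a,b]$.
If $b-a\le1$, stop. If
$|\bar v_\ell(a)-\bar v_\ell(b)|\le\delta_\ell/2$, fill the interior with
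$\bar v_\ell(a)$. Otherwise read $\lfloor(a+b)/2\rfloor$ and process both
halves. Abort and return zero if more than $12I(2^i+2^\ell)$ entries would be
read. There are only $H+1$ entries, so the bound on reads always holds.

Suppose the table is accurate and $\Delta\le r_i$. Then $v$ is monotone on both
outer intervals. A filled interval has $|v(a)-v(b)|\le5\delta_\ell/6$, so its
error is at most $\delta_\ell$. A split interval has
$|v(a)-v(b)|>\delta_\ell/6$. Intervals at the same depth have disjoint
interiors, so on each side at most $6\cdot2^\ell$ are split per depth. Splits
occur at no more than $I$ depths. The number of reads is at most
$2r_i+3+12I2^\ell\le12I(2^i+2^\ell)$, and the procedure does not abort.
\end{proof}

All operations on curves below are pointwise. Set $A_{i0}=0$, and let
$A_{i\ell}$ be the projection of $S_{i\ell}$ onto
$[A_{i,\ell-1}-\delta_{\ell-1},\,A_{i,\ell-1}+\delta_{\ell-1}]$. Its values lie
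in $[0,1]$. With $\soft(y;z)=\operatorname{sign}(y)(|y|-z)_+$, define
\[
 F_{0\ell}=A_{0\ell},\qquad
 F_{i\ell}=\soft(A_{i\ell}-A_{i-1,\ell};\,2\delta_\ell)\quad(i\ge1),\qquad
 D_{i\ell}=F_{i\ell}-F_{i,\ell-1}\quad(\ell\ge1).
\]

\begin{lemma}[Corrections]
\label{lem:corrections}
For a random episode with tag $c$, the following hold.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=2pt]
\item Always $\|D_{i\ell}\|_\infty\le6\delta_\ell$.
\item $\Prob(D_{i\ell}\not\equiv0)\le\lambda_i$, where $\lambda_0=1$ and
$\lambda_i=\min\{1,\bar\rho_{2^{i-1}}+1/n\}$ for $i\ge1$.
\item $\E\|v-\sum_{i=0}^I\sum_{\ell=1}^LD_{i\ell}\|_\infty\le C\Lambda/n$.
\item Computing $D_{i\ell}$ takes at most $C_0\Lambda^2k_{i\ell}4^\ell$
continuations, for an absolute constant $C_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The projection gives $\|A_{i\ell}-A_{i,\ell-1}\|_\infty\le2\delta_\ell$. The
function $\soft$ is 1-Lipschitz in each argument, and its threshold changes by
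$2\delta_\ell$ between levels. This proves (i).

Suppose the table is accurate and $\Delta\le r_i$. We claim that
$\|A_{i\ell}-v\|_\infty\le\delta_\ell$ for all $\ell$. This is clear for
$\ell=0$. If it holds at $\ell-1$, the projection interval contains $v$.
Projecting therefore does not increase the error of $S_{i\ell}$, and
Lemma~\ref{lem:scan} gives the claim at $\ell$.

If the table is accurate and $\Delta\le r_{i-1}$, the claim applies at both
radii. Then $F_{i\ell}=0$ for every $\ell$. Since $\Delta>r_{i-1}$ means
$\Delta\ge2^{i-1}$, part (ii) follows.

We have $F_{i0}=0$, so the double sum in (iii) equals $\sum_iF_{iL}$. This
differs from $A_{IL}$ by at most $2I\delta_L$. As $\Delta\le r_I$ always,
$\|A_{IL}-v\|_\infty$ is at most $\delta_L$ on an accurate table, and at most
one otherwise. This proves (iii).

Finally, $D_{i\ell}$ needs scans at two radii and at levels $1,\ldots,\ell$.
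Summing their costs, which grow geometrically in the level, gives (iv).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:replay}}

We use the median of means \citep[see][]{lugosi2019mean} in the following form.
Suppose $|D|\le z$ and $\Prob(D\ne0)\le\lambda$. A mean of $s$ independent
copies has expected absolute error at most
$2z\min\{\lambda,\sqrt{\lambda/s}\}$, by the first and second moments. It
exceeds four times this bound with probability at most $1/4$. By Hoeffding's
inequality, the median of an odd number $b$ of independent such means has error
at most
\begin{equation}
 8z\min\{\lambda,\sqrt{\lambda/s}\}
 \quad\text{with probability at least }1-e^{-b/8}.
 \label{eq:mom}
\end{equation}

There are $N_0=|\mathcal C|(I+1)L\le C\Lambda^3$ cells $(c,i,\ell)$. Let $b$ be
the smallest odd integer that is at least $8\log(nN_0|\Pi|)$, so
$b\le Cd\Lambda$. Put
\[
 u=\frac{C_0\Lambda^2bN_0}{n}\le\frac{C\Lambda^6d}{n},\qquad
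 s_{i\ell}=\Bigl\lfloor\frac1{uk_{i\ell}4^\ell}\Bigr\rfloor.
\]
In each cell, draw $bs_{i\ell}$ fresh episodes with tag $c$ and compute
$D_{i\ell}$ on each. This takes at most $n/N_0$ continuations. For every
$\tau\in\Pi$, estimate $\E D_{i\ell}(\tau)$ by the median of $b$ block means,
or by zero if $s_{i\ell}=0$. Let $\widehat J_c(\tau)$ be the sum of these
estimates over $i$ and $\ell$. No step uses $\rho_{c,j}$.

By \eqref{eq:mom} and a union bound, with probability at least $1-1/n$ every
cell and every rule has error at most $Ce_{i\ell}$, where
\[
 e_{i\ell}=\min\Bigl\{\lambda_i\delta_\ell,\
 \sqrt{\lambda_iuk_{i\ell}}\Bigr\}.
\]
Indeed, if $s_{i\ell}\ge1$, then $1/s_{i\ell}\le2uk_{i\ell}4^\ell$. If
$s_{i\ell}=0$, the error is at most $6\lambda_i\delta_\ell$. In that case
$\delta_\ell<\sqrt{uk_{i\ell}}$, so $e_{i\ell}=\lambda_i\delta_\ell$.

Since $k_{i\ell}\le2^i+\min\{H,2^\ell\}$,
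\begin{equation}
 e_{i\ell}\le\min\Bigl\{\lambda_i,\sqrt{\lambda_iu2^i}\Bigr\}
 +\min\Bigl\{\delta_\ell,\sqrt{uH},\sqrt{u/\delta_\ell}\Bigr\}.
 \label{eq:cell}
\end{equation}
The second term is at most $\min\{1,\sqrt{uH},u^{1/3}\}\le C\Lambda^3\Gamma$.
For $i=0$, the first term is $\min\{1,\sqrt u\}\le C\Lambda^3\Gamma$. For
$i\ge1$, put $j=2^{i-1}\le H$. The first term is nondecreasing and subadditive
in $\lambda_i$, so it is at most
\[
 C\Lambda^3\min\Bigl\{\bar\rho_j,\sqrt{j\bar\rho_jd/n}\Bigr\}+\frac1n
 \le\frac{C\Lambda^3\Psi_{\rep}}{\mu_c}+\frac1n.
\]
Thus $\mu_ce_{i\ell}\le C\Lambda^3(\Gamma+\Psi_{\rep})$ in every cell. Sum over
the $N_0$ cells. The bias in Lemma~\ref{lem:corrections}(iii) and the failure
event add at most $C\Lambda/n\le C\Lambda\Gamma$. \qed

\subsection{Proof of Proposition~\ref{prop:single}}

We may assume $n\ge\max\{d,|\mathcal C|\}$, since otherwise
$\Gamma\ge1/(C\sqrt\Lambda)$ and the claim is trivial. Give each tag
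$n_0=\lfloor n/|\mathcal C|\rfloor$ rounds. Fix a tag and a radius
$0\le r\le H$, and put
\[
 K=\lceil(n/d)^{1/3}\rceil,\quad M=\min\{H+1,K+2r+2\},\quad
 \sigma=\sqrt{M\log(2|\Pi|)/n_0},\quad \eta=\sigma/M.
\]
We first construct an estimate with
\begin{equation}
 \E\max_\tau|\widehat J_c(\tau)-J_c(\tau)|
 \le4\bar\rho_{r+1}+9\sigma+\frac2K\,\ind\{r<H\}.
 \label{eq:single}
\end{equation}
This is trivial if $\sigma>1$, so assume $\eta M\le1$.

\paragraph{Sampling.}
In round $i$ we hold a distribution $w_i$ on $\Pi$, initially uniform. Draw an
episode. Let the grid $\mathcal G$ contain $0$, $H$, all checkpoints within $r$
of $m$, and the $s/K$ quantiles, $1\le s<K$, of the stopping time on this
episode under $w_i$. Then $|\mathcal G|\le M$. Each open gap between
consecutive grid points has $w_i$-mass at most $1/K$.

If a rule stops on the grid, let $t^+$ and $t^-$ both be its stopping time.
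Otherwise let $t^+$ be the endpoint of its gap nearer to $m$, and $t^-$ the
other endpoint. Run one continuation from a uniformly chosen $t\in\mathcal G$,
with outcome $Y$. Set
\[
 V_i^\pm(\tau)=|\mathcal G|\,Y\,\ind\{t=t^\pm\},\qquad
 g_i=V_i^+-V_i^-,\qquad w_{i+1}\propto w_i\,e^{\eta g_i}.
\]
The estimate is $\widehat J_c=n_0^{-1}\sum_iV_i^-$.

\paragraph{Bracketing.}
Let $\bar V_i^\pm$ be the conditional means given earlier rounds. Given also
the episode, $V_i^\pm$ has mean $v(t^\pm)$ and second moment at most $M$. If
$\Delta\le r$, then $v(t^-)\le v(\tau)\le v(t^+)$. Moreover, the variations of
$v$ across the nonempty gaps sum to at most two. If $r=H$, there are no such
gaps. Since $\Prob(\Delta>r\mid c)\le\bar\rho_{r+1}$,
\begin{equation}
 \bar V_i^--\bar\rho_{r+1}\le J_c\le\bar V_i^++\bar\rho_{r+1},\qquad
 \E\langle w_i,g_i\rangle\le\frac2K\,\ind\{r<H\}+\bar\rho_{r+1}.
 \label{eq:bracket}
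\end{equation}

\paragraph{Concentration.}
We use $e^y\le1+y+y^2$ for $|y|\le1$. Applied to the normalizers of the
weights, it gives
\[
 \max_\tau\sum_ig_i(\tau)\le\frac{\log|\Pi|}\eta
 +\sum_i\langle w_i,g_i\rangle+\eta\sum_i\langle w_i,g_i^2\rangle.
\]
As $\E\langle w_i,g_i^2\rangle\le2M$, we obtain
\begin{equation}
 \E\max_\tau\frac1{n_0}\sum_ig_i(\tau)
 \le3\sigma+\frac2K\,\ind\{r<H\}+\bar\rho_{r+1}.
 \label{eq:hedge}
\end{equation}
The same inequality bounds the conditional expectation of
$\exp\{\pm\eta(V_i^+-\bar V_i^+)\}$ by $e^{\eta^2M}$, and likewise for $V_i^-$.
Summing exponential moments over rules and signs yields
\begin{equation}
 \E\max_\tau\Bigl|\frac1{n_0}\sum_i(V_i^\pm-\bar V_i^\pm)(\tau)\Bigr|
 \le\frac{\log(2|\Pi|)}{\eta n_0}+\eta M=2\sigma.
 \label{eq:martingale}
\end{equation}
Equations \eqref{eq:bracket}--\eqref{eq:martingale} give
\[
 \E\max_\tau(\widehat J_c-J_c)_+\le\bar\rho_{r+1}+2\sigma,\qquad
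 \E\max_\tau(J_c-\widehat J_c)
 \le2\bar\rho_{r+1}+5\sigma+\frac2K\,\ind\{r<H\}.
\]
Every vector $y$ satisfies $\max|y|\le\max(-y)+2\max y_+$. This proves
\eqref{eq:single}.

\paragraph{Choice of radius.}
We have $\sigma\le C\Lambda\sqrt{Md/n}$. If $H\le(n/d)^{1/3}$, take $r=H$. Then
\eqref{eq:single} is at most $C\Lambda\Gamma$. Otherwise
$\Gamma=(d/n)^{1/3}$. Let $r$ be the largest $j\in\{1,\ldots,H\}$ with
$\bar\rho_j\ge\sqrt{jd/n}$, or zero if there is none. Both $\sqrt{rd/n}$ and
$\bar\rho_{r+1}$ are then at most
$\max_j\min\{\bar\rho_j,\sqrt{jd/n}\}\le\Psi_{\one}/\mu_c$. Also
$1/K\le\Gamma$ and $\sqrt{(K+2)d/n}\le2\Gamma$. In both cases
\eqref{eq:single} is at most $C\Lambda(\Gamma+\Psi_{\one}/\mu_c)$. Multiply by
$\mu_c$ and sum over the at most $C\Lambda$ tags. \qed

\section{Proofs of the Main Statements}

\subsection{Proof of Theorem~\ref{thm:main}}

Propositions~\ref{prop:replay} and~\ref{prop:single} give the upper bounds,
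since regret is at most twice the expected uniform evaluation error.

Family~\eqref{eq:crash} has $\Delta=0$ and so has every profile. Single-run
learners are replay learners, so Proposition~\ref{prop:exact} gives
$\mathcal R_\star\ge\Gamma/256$ in both cases. If $\Psi_\star=0$, or its
maximum is attained at $j=1$, then
$\Psi_\star\le\min\{1,\sqrt{d/n}\}\le\Gamma$ and we are done. Otherwise
Proposition~\ref{prop:miss} gives $\mathcal R_\star\ge\Psi_\star/72$. The
larger of the two bounds is at least $(\Gamma+\Psi_\star)/512$. \qed

\subsection{Proof of Corollary~\ref{cor:three} and the table entries}

With one tag, $\Psi_{\rep}=\Psi_1$ and $\Psi_{\one}=\Psi_0$. With windows, put
$j_c=\min\{2^c-1,H\}$. Then
\[
 \Psi_{\rep}=\Psi_{\one}=\max_{c\ge1}\mu_c\min\{1,\sqrt{j_cd/n}\}.
\]
This is at most $\Psi_2$ because $\mu_c\le\rho_{j_c}$. It is at least
$\Psi_2/I$ because $\rho_j=\sum_{c:j_c\ge j}\mu_c$ has at most $I$ terms. The
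corollary follows from Theorem~\ref{thm:main}.

If $\rho_j=\rho$ for all $j$, the maximum in $\Psi_a$ is attained at $j=H$,
which gives the middle column of Table~\ref{tab:rates}. Now let
$\rho_j\asymp j^{-\alpha}$ and $1\le n/d\le H$, so that $\Gamma=(d/n)^{1/3}$.
If $a\alpha<1$, the two arguments of the minimum in $\Psi_a$ balance at
$j\asymp(n/d)^{1/(1+(2-a)\alpha)}\le H$. Hence
$\Psi_a\asymp(d/n)^{\alpha/(1+(2-a)\alpha)}$. If $a\alpha\ge1$, then
$\Psi_a=O(\sqrt{d/n})$ and $\alpha/(1+(2-a)\alpha)\ge1/2$. In both cases the
exponent of $\Gamma+\Psi_a$ is $\min\{1/3,\alpha/(1+(2-a)\alpha)\}$. \qed

\end{document}
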